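# Debiased Machine Learning with Bracketed Outcomes: Sharp Bounds, Point Identification and Root-$N$ Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the partially linear model when the outcome is recorded in brackets and the error is independent of the regressors, with an unknown law. I characterize the sharp identified set for a discrete treatment and any bracketing scheme. With a binary treatment and equal brackets, its endpoints are rotation numbers. They are neighboring Farey fractions, or coincide, when the controls move the outcome over an interval shorter than a bracket. They always coincide when the interval is longer. In that case, a ridge regression on Neyman-orthogonal scores is uniformly root-$N$ consistent with a machine learning first stage. A version of the estimator needs only two cutpoints. A regular estimator exists if and only if the ratio of the coefficient to the bracket width is irrational. One confidence region is valid in all of these cases.

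## 1. Introduction and Motivation

Wages, incomes and prices are often recorded only as brackets. Consider the model
$$Y=D^\top\beta_0+f_0(X)+U, \tag{1.1}$$
where $D$ is a treatment, $X$ is a possibly high-dimensional vector of controls, $f_0$ is unknown, and only the bracket containing $Y$ is observed. Semenova (2023) estimates bounds on $\beta_0$ at the root-$N$ rate with a machine learning first stage. The bounds can be wide. In her application, exact log wages give a gender gap of $-0.200$, while brackets of unit width give $[-1.195,\,0.796]$. She leaves sharp bounds as an open problem.

Behind that problem lies a broader question: can brackets determine $\beta_0$ without a functional form for the controls or the error? Under mean independence they cannot. With a binary treatment, the sharp interval can remain a full bracket wide however rich the controls are (Remark 1). This paper shows that the answer changes when $U$ is independent of $(D,X)$. That is the assumption of textbook interval regression with normality removed, and it holds in Semenova's simulation design. There are three findings.

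1. **Identification.** I give the sharp set for arbitrary cutpoints, and a closed form for a binary treatment with equal brackets. There, $\beta_0$ is point identified as soon as $f_0(X)$ ranges over one bracket.
2. **Estimation.** If $f_0(X)$ has a smooth positive density over slightly more than one bracket, $\beta_0$ is estimable at the root-$N$ rate under the usual $N^{-1/4}$ first-stage condition. The result extends to continuous treatments, and to unequal or top-coded brackets.
3. **Inference.** The estimator is asymptotically normal and regular when $\beta_0$ is an irrational multiple of the bracket width. At rational multiples, including zero, no estimator is regular. I therefore give a confidence region whose validity depends on neither the value of $\beta_0$ nor its point identification.

The main obstacle is that the orthogonal score involves the error law. This law is unidentified at rational $\beta_0$ and arbitrarily weakly identified nearby. The proofs use no convergence rate for it. They rest on an identity that recovers $\beta_0$ even from a wrong error law.

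**Literature review. Set identification.** Bounds with interval outcomes are developed by Manski and Tamer (2002), Beresteanu and Molinari (2008) and Bontemps, Magnac and Maurin (2012). Semenova (2023) and Korobka and Semenova (2026) allow many controls. Their set is sharp for a projection coefficient, which remains meaningful if (1.1) fails, whereas I maintain (1.1).

**Unknown links.** The point identification results for discrete outcomes with unknown error law that I know of use a continuous regressor entering linearly, shape restrictions, or several continuous additive components (Matzkin, 1992; Horowitz and Härdle, 1996; Horowitz, 2001; Klein and Sherman, 2002). None of these is assumed here. Goff (2023) describes the difficulty that discrete treatments pose for ordered outcomes.

Offsetting a treatment by a shift in covariates is the idea of Vytlacil and Yildiz (2007). Iterated matching and commuting maps appear in Levine (1970) and D'Haultfœuille and Février (2015), and identification up to a periodic function appears in Ridder (1990). The potential in the proof of Theorem 1 is the device of Rockafellar (1966) and Afriat (1967); see also Shi, Shum and Song (2018).

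**Orthogonality.** I use cross-fitting as in Chernozhukov et al. (2018), with a criterion of the type introduced by Bierens (1982). Santos (2011) and Bennett et al. (2022) show that a functional can be root-$N$ estimable when the underlying function is poorly identified. Here the argument of that function is also machine learned. The impossibility proof follows van der Vaart (1991) and Hirano and Porter (2012).

**Structure of the paper.** Section 2 introduces the framework and the estimator. Section 3 gives the general results. Section 4 applies them to a binary treatment. Section 5 collects the proofs.

## 2. Set-Up

### 2.1 General Framework

Throughout, (1.1) holds, $f_0$ is bounded and measurable, and $U$ is independent of $(D,X)$. Let $G$ be the distribution function of $-U$. I call $f_0(X)$ the *index* and denote its support by $\mathcal T$.

The data are $N$ independent copies of $D$, $X$ and $(1\{Y\ge c\})_{c\in\mathcal C}$, where $\mathcal C$ is a known countable set of cutpoints. Their common law is $P$. A *structure* is a triple $(\beta,f,G)$ with $f$ bounded. The sharp identified set $\mathcal B$ consists of the coefficients of all structures that generate $P$.

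For estimation, I form an observation $W=(Z,A,X)$ such that
$$\mu_0(a,x):=E[Z\mid A=a,X=x]=m\big(f_0(x)+\ell(a)\big), \tag{2.1}$$
where $m$ is an unknown increasing link. I also choose a vector $\nu=(\nu_1,\dots,\nu_J)$ of linearly independent finite signed measures, each of total mass zero. They satisfy $\int\ell\,d\nu=r(b_0)$, where $b_0$ is the scalar target and $r$ is known. Let $\alpha_0(\cdot,X)$ be the density of $\nu$ with respect to the law of $A$ given $X$. The first-stage nuisance parameter is $\xi_0=(\mu_0,\alpha_0)$.

A candidate inverse link is written $h(y)=y+u(y)$. The parameter $\theta=(u,b)$ ranges over a Hilbert space $\Theta=\mathcal U\times\mathbb R$ with
$$\|\theta\|^2=b^2+\int_0^1\big(u^2+(u''')^2\big).$$

### 2.2 Examples

**Example 1 (Equal Brackets).** Measure $Y$ in bracket widths, so that $\mathcal C=\mathbb Z$. Take $Z=\lfloor Y\rfloor$, $A=D$ and $\ell(a)=a^\top\beta_0$. If $E|U|<\infty$, then (2.1) holds with
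$$m(t)=E\lfloor t+U\rfloor,\qquad m(t+1)=m(t)+1 .$$
Let $J=1$ and $r(b)=b$, and let $\mathcal U$ be the Sobolev space $H^3$ of 1-periodic functions. The target $b_0=\int a^\top\beta_0\,\nu(da)$ is the linear combination of coefficients selected by $\nu$. The treatment may be discrete or continuous. For binary $D$, take $\nu=\delta_1-\delta_0$. Then $b_0=\beta_0$ and $\alpha_0$ is the signed inverse propensity weight.

**Example 2 (Two Cutpoints).** Let $D$ be binary. The brackets may be unequal or top-coded. Select two cutpoints and choose the origin and units so that they equal $-1$ and $0$. Draw an independent fair coin $B\in\{0,1\}$, and take $Z=1\{Y\ge -B\}$ and $A=(D,B)$. Then (2.1) holds with $m=G$ and $\ell(A)=D\beta_0+B$. Set $b_0=\beta_0$ and
$$\nu_1=\delta_{(1,0)}-\delta_{(0,0)},\qquad \nu_2=\delta_{(0,1)}-\delta_{(0,0)},\qquad r(b)=(b,1)^\top,\qquad \mathcal U=H^3[0,1].$$

Example 2 also covers the binary choice model $Z=1\{D\beta_0+B+f_0(X)+U\ge0\}$ with an observed exogenous dummy $B$. If $B$ indicates a price cut, $\beta_0$ is a willingness to pay, recovered from only two prices.

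### 2.3 Why the Controls Help

Take Example 1 with binary $D$ and a continuous, strictly increasing $m$. The two regression functions satisfy
$$\mu_0(1,x)=S(\mu_0(0,x)),\qquad S(y)=m\big(m^{-1}(y)+\beta_0\big).$$
Since $S(y+1)=S(y)+1$, the data reveal all of $S$ once the index covers a bracket. Then $\beta_0=\lim_n S^n(y)/n$, which is Poincaré's rotation number of $S$. In words, match a treated unit to an untreated unit with the same expected bracket, treat the latter, and match again. The average number of brackets crossed per step is $\beta_0$.

For estimation, note that $h_0=m^{-1}$ solves the linear equation $h(\mu_0(1,x))-h(\mu_0(0,x))=\beta_0$. The $n$th Fourier coefficient of $h(m(t))-t$ enters this equation multiplied by $e^{2\pi in\beta_0}-1$. These multipliers vanish or come arbitrarily close to zero, so $h_0$ cannot be recovered stably. However, *every* candidate $h$ satisfies
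$$\int_s^{s+1}\big[h(m(t+\beta_0))-h(m(t))\big]\,dt=\beta_0 .$$
Thus the index, reweighted to be uniform over a bracket, removes the rounding bias. It plays the role of the dither in signal quantization (Schuchman, 1964).

### 2.4 Overview of the Procedure

Let $\bar\nu$ be $\sum_j|\nu_j|$, normalized to have mass one. For $\xi=(\mu,\alpha)$, define the score and a scalar instrument by
$$g(W,\theta,\xi)=\int h(\mu(a,X))\,\nu(da)+\alpha(A,X)\,h'(\mu(A,X))\,\big(Z-\mu(A,X)\big)-r(b),$$
$$\iota(X,\mu)=\int\mu(a,X)\,\bar\nu(da).$$
Write $\iota_0=\iota(X,\mu_0)$, and let $\mathcal K(y,\tilde y)=(1+|y-\tilde y|)e^{-|y-\tilde y|}$.

**Definition 1 (Cross-Fitting).** Split the sample into a fixed number of equal folds. For each observation $i$, let $\hat g_i(\theta)$ and $\hat\iota_i$ be the score and the instrument, evaluated at an estimate $\hat\xi$ computed outside the fold of $i$.

**Definition 2 (Estimator and Confidence Region).** Fix any $\lambda>0$ and set
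$$\hat Q(\theta)=\frac1N\sum_{i,j=1}^N\hat g_i(\theta)^\top\hat g_j(\theta)\,\mathcal K(\hat\iota_i,\hat\iota_j),\qquad \hat\theta=(\hat u,\hat b)=\arg\min_{\theta\in\Theta}\ \hat Q(\theta)+\lambda\|\theta\|^2 .$$
Given $\bar M<\infty$ and a level $\tau$, let $CR$ be the set of $b$ for which some $\theta=(u,b)$ has $\|\theta\|\le\bar M$, $h$ nondecreasing, and
$$\hat Q(\theta)\le z_{1-\tau/2}^2\;\frac1N\sum_{i=1}^N|\hat g_i(\theta)|^2 . \tag{2.2}$$
Here $z_{1-\tau/2}$ is the standard normal quantile.

The score is affine in $\theta$, so $\hat\theta$ is a ridge regression and solves a finite linear system.

**Definition 3 (Multiplier Bootstrap).** Draw independent standard exponential weights $e_i$. Let $\tilde b$ be the estimator computed with $e_i\hat g_i$ in place of $\hat g_i$, keeping the first stage fixed.

## 3. Theoretical Results

**Notation.** $\mathbb E_N$ denotes the sample average and $\mathbb G_N=\sqrt N(\mathbb E_N-E)$. The norm $\|\cdot\|_{P,2}$ is that of $L^2(P)$, and $\{t\}$ is the fractional part of $t$. Constants $C$ depend only on $\nu$ and the constants in the assumptions.

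### 3.1 Assumptions

The following conditions are used only for estimation and inference. Fix $M_0,M\ge1$.

**Assumption 1 (Regularity).** (i) $|f_0|\le M_0$ and $|\ell|\le M_0$. (ii) The link $m$ is three times continuously differentiable, with $m'>0$. On $[-3M_0,3M_0]$, $m'\ge1/M$, and $m$ and its first three derivatives are bounded by $M$. (iii) $|\alpha_0|\le M$, $E[Z^4\mid A,X]\le M$ and $\operatorname{Var}(Z\mid A,X)\ge1/M$.

In Example 1, $m'$ is the density of $-U$ modulo one. In Example 2, it is the density of $-U$.

Under Assumption 1 there is $\theta_0=(u_0,b_0)$ with $\|\theta_0\|\le C$, such that $h_0$ is nondecreasing and $h_0(m(t))=t$ for $|t|\le2M_0$. In Example 1 take $h_0=m^{-1}$. In Example 2, multiply the derivative of $m^{-1}$ by a smooth cutoff and integrate.

**Assumption 2 (First Stage).** With probability tending to one, every fold's estimates satisfy $|\hat\mu|\le M$, $|\hat\alpha|\le M$, $\|\hat\mu-\mu_0\|_{P,2}\le\mu_N$ and $\|\hat\alpha-\alpha_0\|_{P,2}\le\alpha_N$, where
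$$\mu_N=o(N^{-1/4}),\qquad \alpha_N=o(1),\qquad \mu_N\alpha_N=o(N^{-1/2}).$$
In Example 2, $\hat\mu$ takes values in $[0,1]$.

The learners are otherwise arbitrary. In particular, $\hat\mu$ need not be smooth or have the form (2.1).

**Assumption 3 (Index Variation).** On some interval $I$, the index has a density $\varpi\ge1/M$ with $\|\varpi\|_{C^2(I)}\le M$. The length of $I$ is at least $1+1/M$ in Example 1, and at least $1+|\beta_0|+1/M$ in Example 2.

The interval need not be known, and the law of the index is unrestricted outside it.

**Assumption 4 (No Resonance).** In Example 1, $\int e^{2\pi in\ell(a)}\nu(da)\ne0$ for every integer $n\ne0$. In Example 2, $\beta_0$ is irrational and $\mathcal T$ is an interval.

For binary $D$, the condition in Example 1 says exactly that $\beta_0$ is irrational.

### 3.2 Results

For a pair $a=(d,c)$ of a treatment value and a cutpoint, let
$$p_a(x)=P(Y\ge c\mid D=d,X=x),\qquad \ell_a(b)=d^\top b-c .$$
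Call a sequence $(a_j,\bar a_j)_{j=1}^n$ a *revealed chain* if, for independent copies $X_0,\dots,X_n$ of $X$,
$$P\big(p_{a_j}(X_{j-1})<p_{\bar a_j}(X_j)\ \text{ for all } j\le n\big)>0 .$$
Its *cost* at $b$ is $\sum_j[\ell_{\bar a_j}(b)-\ell_{a_j}(b)]$. Let $\mathcal B^\circ$ be the set of $b$ at which the costs of all revealed chains are bounded below. This set is convex and depends only on $P$.

**Theorem 1 (Sharp Identified Set).** *Suppose $D$ takes finitely many values, each with positive probability given $X$ almost surely. For any cutpoints and any error law,*
$$\mathcal B\subseteq\mathcal B^\circ\subseteq\operatorname{cl}\mathcal B .$$

Section 4 evaluates this set in closed form. The next theorem is the main result on estimation.

**Theorem 2 (Uniform Root-$N$ Estimation and Inference).** *In Example 1 or 2, take any sequence of data generating processes that obey Assumptions 1 and 2 with common constants.*

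*(a) If $\|\theta_0\|\le\bar M$ and $0<\tau\le0.215$, then $\liminf_N P(b_0\in CR)\ge1-\tau$.*

*(b) If Assumption 3 also holds, then*
$$|\hat b-b_0|=O_P(N^{-1/2}),\qquad \sup_{b\in CR}|b-b_0|=O_P(N^{-1/2}).$$

Part (a) does not require point identification and allows discrete controls. Part (b) gives the rate that would be optimal if $Y$ were observed. It holds whether or not the error law is identified. The estimator does not use the smoothness bound $\bar M$. The confidence region does, and it may be conservative.

**Theorem 3 (Limit Theory and Bootstrap).** *In Example 1 or 2, fix a data generating process obeying Assumptions 1–4. There is a bounded function $w_0:\mathbb R\to\mathbb R^J$ such that, with*
$$\varphi(W)=w_0(\iota_0)^\top\alpha_0(A,X)\,h_0'(\mu_0(A,X))\,\big(Z-\mu_0(A,X)\big),$$
$$\sqrt N(\hat b-b_0)=\mathbb G_N\varphi+o_P(1),\qquad \sqrt N(\tilde b-\hat b)=\mathbb G_N[(e-1)\varphi]+o_P(1).$$
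*Moreover, $0<E\varphi^2<\infty$. Hence both statistics converge in law to $N(0,E\varphi^2)$, the second conditionally on the data in probability.*

Theorem 3 places no condition on how well $\beta_0$ is approximated by rationals. I do not claim that $\hat b$ is semiparametrically efficient.

## 4. Binary Treatment

In this section $D\in\{0,1\}$ and $0<P(D=1\mid X)<1$ almost surely.

### 4.1 Sharp Bounds

Let $\mathcal C=\mathbb Z$ and $\mathcal S=\mathcal T+\mathbb Z$. Define
$$\kappa_n(\beta)=\inf\{s_n-s_0:\ s_0,\dots,s_n\in\mathcal S,\ s_j>s_{j-1}+\beta\},\qquad \rho(\beta)=\lim_n\kappa_n(\beta)/n .$$
Thus $\rho(\beta)$ is the rotation number of a walk that advances by just over $\beta$ and then rounds up to $\mathcal S$.

**Theorem 4 (Closed Form).** *Suppose the true $G$ is strictly increasing. Then*
$$\operatorname{cl}\mathcal B=[\beta_L,\beta_U],\qquad \beta_L=-\rho(-\beta_0),\quad \beta_U=\rho(\beta_0).$$

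*(a) If $\mathcal S=\mathbb R$, then $\mathcal B=\{\beta_0\}$. If $\mathcal S\ne\mathbb R$ and $\beta_0$ is irrational, then $\beta_L<\beta_0<\beta_U$.*

*(b) Let $\mathcal T$ be an interval of length $L\in(0,1)$. If $\beta_0$ is rational with least denominator $q$ and $L>1-1/q$, then $\mathcal B=\{\beta_0\}$. Otherwise the integers*
$$q_L=\min\{j\ge1:\{-j\beta_0\}\ge L\},\qquad q_U=\min\{j\ge1:\{j\beta_0\}\ge L\}$$
*are finite, and the bounds are neighboring Farey fractions:*
$$\beta_L=\frac{\lfloor q_L\beta_0\rfloor}{q_L},\qquad \beta_U=\frac{\lceil q_U\beta_0\rceil}{q_U},\qquad \beta_U-\beta_L=\frac1{q_Lq_U}\le\frac{1-L}{L}.$$

The integers $q_L$ and $q_U$ are the return times in the three-gap theorem of Slater (1967). The threshold $1-1/q$ is that of the periodicity theorem of Fine and Wilf (1965).

As a hypothetical illustration, take a gap of $-0.2$ log points, brackets of width $2$, and an index that ranges over $1.5$ log points. Then $\beta_0=-0.1$, $L=0.75$, $q_L=8$ and $q_U=1$. The sharp bounds are $[-0.25,\,0]$ in log points. At this bracket width, Semenova (2023, Table 2) reports $[-2.270,\,1.712]$.

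**Remark 1 (Mean Independence).** With a binary treatment and unit brackets, Semenova's interval has length $E|V|/EV^2=2$, where $V=D-E[D\mid X]$. Suppose one imposes only $E[U\mid D,X]=0$ and $Z\le Y\le Z+1$. Then $b$ is admissible exactly when some $f$ satisfies $\mu_0(d,X)\le db+f(X)\le\mu_0(d,X)+1$ for $d=0,1$. With $\delta_0=\mu_0(1,X)-\mu_0(0,X)$, the sharp set is therefore
$$[\operatorname{ess\,sup}\delta_0-1,\ \operatorname{ess\,inf}\delta_0+1].$$
For data generated as in Section 2.1, $\lfloor\beta_0\rfloor\le\delta_0\le\lceil\beta_0\rceil$. So this set has length at least one.

The Farey bounds can be recovered with no estimation error. Join every ordered pair of observations by an edge $i\to j$ of weight $\lfloor\hat\mu(1,X_i)-\hat\mu(0,X_j)\rfloor+1$. Let $\hat\beta_U$ be the smallest mean weight of a cycle, which is computable in polynomial time (Karp, 1978). Define $-\hat\beta_L$ in the same way, with the treatment arms exchanged.

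**Corollary 1 (Estimation under Set Identification).** *Fix a data generating process as in Theorem 4 that obeys Assumption 1 for Example 1.*

*(a) Under Assumption 2, $\sup_{b\in CR}\operatorname{dist}(b,[\beta_L,\beta_U])\to_P0$.*

*(b) In the Farey case of Theorem 4(b), suppose that neither $\{-q_L\beta_0\}$ nor $\{q_U\beta_0\}$ equals $L$. If $\max_{i,d}|\hat\mu(d,X_i)-\mu_0(d,X_i)|\to_P0$, at any rate, then*
$$P(\hat\beta_L=\beta_L,\ \hat\beta_U=\beta_U)\to1 .$$

### 4.2 Regular Estimation

A *local alternative* to $P$ is a sequence of structures $(\beta_N,f_N,G_N)$ that obey Assumption 1 with common constants. The law of the regressors is held fixed, and the observed laws satisfy
$$\sqrt N\big(\sqrt{dP_N}-\sqrt{dP}\big)\to\tfrac12\,s\,\sqrt{dP}\quad\text{in }L^2$$
for some score $s$. An estimator $T_N$ is *regular* at $P$ if $\sqrt N(T_N-\beta_N)$ has the same limit law under every local alternative.

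**Theorem 5 (Rational and Irrational Coefficients).** *Let Assumptions 1–3 hold in Example 1, or in Example 2 with $\mathcal T$ an interval. Suppose that all cutpoints are integers and that $U$ has finite Fisher information for location. Then a regular estimator of $\beta_0$ exists at $P$ if and only if $\beta_0$ is irrational. In that case $\hat b$ is regular.*

The proof explains the failure. Near a rational value, the coefficient is a harmonic mean of local effects, so it is not linear in the score. By Theorem 2, the root-$N$ rate and the coverage of $CR$ survive at these points.

## 5. Proofs

### 5.1 Identification

**Proof of Theorem 1.** *Step 1. Validity.* Let $(b,f,\tilde G)$ generate $P$. Then $p_a(X)=\tilde G(f(X)+\ell_a(b))$ almost surely. On the event that defines a revealed chain, monotonicity of $\tilde G$ gives
$$f(X_{j-1})+\ell_{a_j}(b)<f(X_j)+\ell_{\bar a_j}(b).$$
Summing over $j$ shows that the cost is at least $-2\sup|f|$. Hence $b\in\mathcal B^\circ$.

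*Step 2. A potential.* Let $b\in\mathcal B^\circ$. Use the version $p_a(x)=G(f_0(x)+\ell_a(\beta_0))$, and let $\mathcal Y$ be the support of $p(X)=(p_a(X))_a$ in the product topology.

For $y\in\mathcal Y$, let $\phi(y)$ be the infimum of the cost at $b$ over all sequences $(a_j,\bar a_j)_{j=1}^n$, $n\ge0$, for which there are $y^0=y,y^1,\dots,y^n\in\mathcal Y$ with $y^{j-1}_{a_j}<y^j_{\bar a_j}$ for all $j$. These inequalities are open conditions. So each such sequence is a revealed chain, and $\phi$ is bounded. For the same reason $\phi$ is upper semicontinuous, hence measurable. Prefixing one link to a chain gives
$$y_a<\bar y_{\bar a}\ \Longrightarrow\ \phi(y)+\ell_a(b)\le\phi(\bar y)+\ell_{\bar a}(b). \tag{5.1}$$

*Step 3. An error law.* Discard the null set on which $p(x)\notin\mathcal Y$. Fix $\delta\in(0,1)$ and set
$$\tilde b=(1-\delta)b+\delta\beta_0,\qquad \tilde f=(1-\delta)\,\phi\circ p+\delta f_0 .$$
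For $z=(a,x)$, write $T(z)=f_0(x)+\ell_a(\beta_0)$ and $\tilde T(z)=\tilde f(x)+\ell_a(\tilde b)$. The difference $|\tilde T-T|$ is bounded by some $C_1$. By (5.1),
$$G(T(z))<G(T(\bar z))\ \Longrightarrow\ \tilde T(\bar z)-\tilde T(z)\ge\delta\,\big(T(\bar z)-T(z)\big). \tag{5.2}$$
Define
$$G_1(t)=\max\Big(G(t-C_1),\ \sup\{G(T(z)):\tilde T(z)\le t\}\Big).$$
This function is nondecreasing and lies between $G(t-C_1)$ and $G(t+C_1)$. So $\tilde G(t)=G_1(t+)$ is a distribution function. By (5.2), for every $\epsilon>0$,
$$G(T(z))\le G_1(\tilde T(z)+\epsilon)\le G(T(z)+\epsilon/\delta).$$
Right continuity of $G$ yields $\tilde G(\tilde T(z))=G(T(z))$. Thus $(\tilde b,\tilde f,\tilde G)$ generates $P$. Letting $\delta\to0$ gives $b\in\operatorname{cl}\mathcal B$. ∎

**Proof of Theorem 4.** *Step 1. The limit exists.* Call a sequence in the definition of $\kappa_n$ a walk. Splitting a walk gives $\kappa_{n+k}\ge\kappa_n+\kappa_k$. To join two walks, shift the second by an integer so that it starts in $[s_n,s_n+1)$, and replace $s_n$ by that starting point. This gives $\kappa_{n+k}\le\kappa_n+\kappa_k+1$. By Fekete's lemma, $\rho$ exists and
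$$n\rho(\beta)-1\le\kappa_n(\beta)\le n\rho(\beta). \tag{5.3}$$
Clearly $\rho(\beta)\ge\beta$.

*Step 2. Reduction to walks.* Since $G$ is strictly increasing, a chain is revealed exactly when there are $t_0,\dots,t_n\in\mathcal T$ with
$$t_{j-1}+d_j\beta_0-c_j<t_j+\bar d_j\beta_0-\bar c_j .$$
Put $s_j=t_j+\sum_{i\le j}(c_i-\bar c_i)\in\mathcal S$ and $\sigma_j=d_j-\bar d_j\in\{-1,0,1\}$. The inequalities say that each *slack* $s_j-s_{j-1}-\sigma_j\beta_0$ is positive. Up to an integer shift, every sequence in $\mathcal S$ with positive slacks arises in this way. With $k=\sum_j\sigma_j$,
$$\text{cost at }b=\text{total slack}-(b-\beta_0)k-(t_n-t_0),$$
and the last term is bounded.

Let $b\ge\beta_0$. Chains with $k\le0$ have costs bounded below. If $k>0$, keep the points $s_j$ at which the partial sums of $\sigma$ first reach $0,1,\dots,k$. They form a walk, so the total slack is at least $\kappa_k(\beta_0)-k\beta_0$. Chains with all $\sigma_j=1$ approach this value. By (5.3), $b\in\mathcal B^\circ$ if and only if $b\le\rho(\beta_0)$. The case $b\le\beta_0$ follows by changing the signs of $b$, $\beta_0$ and $\sigma$. Theorem 1 now gives the formula for $\operatorname{cl}\mathcal B$.

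*Step 3. Part (a).* If $\mathcal S=\mathbb R$, then $\kappa_n(\beta)=n\beta$. Otherwise the closed set $\mathcal S$ omits an open interval. For irrational $\beta_0$, the multiples of $\beta_0$ are dense modulo one. So there are $n$ and $\epsilon>0$ such that, for every $s_0$, some $s_0+j\beta_0$ with $j\le n$ is at distance at least $\epsilon$ from $\mathcal S$. Then $\kappa_n(\beta_0)\ge n\beta_0+\epsilon$, and (5.3) gives $\rho(\beta_0)>\beta_0$. The same holds for $-\beta_0$.

*Step 4. The endpoints in (b).* Translate so that $\mathcal T=[0,L]$. If $\{j\beta_0\}<L$ for all $j$, then $s_j=j(\beta_0+\epsilon)$ is a walk of any given length for small $\epsilon$. Hence $\rho(\beta_0)=\beta_0$. This happens exactly in the rational case stated in the theorem, and then it happens for $-\beta_0$ too.

Otherwise let $n_U=\lceil q_U\beta_0\rceil$. For small $\epsilon$, the points
$$s_j=j(\beta_0+\epsilon)\quad(0\le j<q_U),\qquad s_{q_U}=n_U \tag{5.4}$$
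form a walk that can be repeated. So $\rho(\beta_0)\le n_U/q_U$.

Conversely, if a walk has $s_0\ge k$ for an integer $k$, then $s_{q_U}>k+q_U\beta_0$. The set $\mathcal S$ has no point in $(k+q_U\beta_0,\,k+n_U)$, so $s_{q_U}\ge k+n_U$. Iteration gives $\rho(\beta_0)\ge n_U/q_U$. Applying the same argument to $-\beta_0$ gives $\beta_L$.

*Step 5. The width.* The lattice $\{(j,j\beta_0-i):i,j\in\mathbb Z\}$ has determinant one. Among its points with positive abscissa, let $v_L=(q_L,x_L)$ be the first with height in $(0,1-L]$. Let $v_U=(q_U,-x_U)$ be the first with height in $[L-1,0)$. No lattice point with abscissa in $[1,\max(q_L,q_U)]$ has height zero, because for rational $\beta_0$ both first hits occur before the end of a period.

By symmetry, suppose $q_L\le q_U$. Suppose the triangle with vertices $0,v_L,v_U$ contained another lattice point $(j,x)$. Then $0<j\le q_U$, $-x_U<x<x_L$ and $x\ne0$.

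- If $x<0$, minimality forces $j=q_U$ and hence $x=-x_U$, a contradiction.
- If $x>0$, then $j>q_L$, and the point $(j-q_L,\,x-x_L)$ contradicts the minimality of $q_U$.

By Pick's theorem the triangle has area $1/2$, that is, $q_Lx_U+q_Ux_L=1$. Therefore
$$\beta_U-\beta_L=\frac{x_U}{q_U}+\frac{x_L}{q_L}=\frac1{q_Lq_U}.$$
The same equation gives $q_L+q_U\ge1/(1-L)$. Hence $q_Lq_U\ge q_L+q_U-1\ge L/(1-L)$. ∎

### 5.2 Two Lemmas

The kernel $\mathcal K$ reproduces the Sobolev space $H^2(\mathbb R)$ with squared norm $\frac14\int(w^2+2w'^2+w''^2)$. It satisfies
$$\|\mathcal K(y,\cdot)\|=1,\qquad \|\mathcal K(y,\cdot)-\mathcal K(\tilde y,\cdot)\|\le|y-\tilde y| .$$
Let $\mathbb H$ be the product of $J$ copies of this space. Let $v=1$ for the estimator and $v=e$ for the bootstrap. Define the $\mathbb H$-valued quantities
$$\Gamma(W,\theta,\xi)=g(W,\theta,\xi)\,\mathcal K(\iota(X,\mu),\cdot),$$
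$$\Psi(\theta)=E\,\Gamma(W,\theta,\xi_0),\qquad \hat\Psi(\theta)=\mathbb E_N\big[v\,\Gamma(W,\theta,\hat\xi)\big].$$
Then $\hat Q(\theta)=N\|\hat\Psi(\theta)\|^2$. Also define
$$R_\theta(t)=\int h\big(m(t+\ell(a))\big)\,\nu(da)-r(b),\qquad |\theta|_+=1+\|\theta\| .$$
Since $E[g(W,\theta,\xi_0)\mid X]=R_\theta(f_0(X))$,
$$\langle w,\Psi(\theta)\rangle=E\big[w(\iota_0)^\top R_\theta(f_0(X))\big],\qquad \Psi(\theta_0)=0 . \tag{5.5}$$
By Sobolev embedding, $h$, $h'$ and $h''$ are bounded by $C|\theta|_+$ on the relevant range.

**Lemma 1 (Interpolation and Balance).** *Under Assumption 1, for all $\theta$,*
$$E|R_\theta(f_0(X))|^2\le C\,|\theta|_+\,\|\Psi(\theta)\|. \tag{5.6}$$
*If Assumption 3 also holds, there is $w^*\in\mathbb H$ with $\|w^*\|\le C$ and*
$$\langle w^*,\Psi(\theta)\rangle=b_0-b\qquad\text{for all }\theta=(u,b). \tag{5.7}$$

*Proof.* We have $\iota_0=\bar m(f_0(X))$, where $\bar m(t)=\int m(t+\ell(a))\,\bar\nu(da)$. On $[-2M_0,2M_0]$, the function $\bar m$ has three bounded derivatives and $\bar m'\ge1/M$. On the same interval, $\|R_\theta\|_{C^2}\le C|\theta|_+$. Let $w$ be $R_\theta\circ\bar m^{-1}$ times a smooth cutoff that equals one on $\bar m([-M_0,M_0])$ and vanishes outside $\bar m([-2M_0,2M_0])$. Then $\|w\|\le C|\theta|_+$, and (5.5) gives (5.6).

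Put $H=h\circ m$. In Example 1, $H(t)-t$ is 1-periodic. So $\int_s^{s+1}H(t+\ell(a))\,dt-\ell(a)$ does not depend on $a$, and
$$\int_s^{s+1}R_\theta(t)\,dt=b_0-b .$$
In Example 2, taking an antiderivative of $H$ shows that
$$\int_s^{s+1}[H(t+\beta_0)-H(t)]\,dt=\int_s^{s+\beta_0}[H(t+1)-H(t)]\,dt .$$
Hence the two components of $R_\theta$ satisfy
$$\int_s^{s+1}R_{\theta,1}-\int_s^{s+\beta_0}R_{\theta,2}=b_0-b .$$

Average the relevant identity over $s$, using a smooth density on an interval of length $1/(2M)$. Place that interval so that all ranges of integration lie in the interior of $I$. The result is $\int\chi^\top R_\theta=b_0-b$, where $\chi$ does not depend on $\theta$, is supported inside $I$, and has $\|\chi\|_{C^2}\le C$. Take $w^*=(\chi/\varpi)\circ\bar m^{-1}$, extended by zero. ∎

**Lemma 2 (Uniform Expansion).** *Under Assumptions 1 and 2, uniformly over all $\theta\in\Theta$,*
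$$\Big\|\sqrt N\big(\hat\Psi(\theta)-\Psi(\theta)\big)-\mathbb G_N[v\,\Gamma(W,\theta,\xi_0)]\Big\|\le o_P(1)\Big(|\theta|_++\sqrt N\|\Psi(\theta)\|\Big), \tag{5.8}$$
*and $\|\mathbb G_N[v\,\Gamma(W,\theta,\xi_0)]\|\le O_P(1)|\theta|_+$. Consequently, with probability tending to one,*
$$\sqrt N\|\Psi(\theta)\|\le2\,\hat Q(\theta)^{1/2}+O_P(1)\,|\theta|_+\qquad\text{for all }\theta. \tag{5.9}$$
*These statements hold along any sequence of processes with common constants.*

*Proof.* It suffices to treat one fold. Condition on the other folds, and write $\xi=(\mu,\alpha)$ for an estimate that satisfies the bounds in Assumption 2.

*Step 1. Stochastic terms.* Let
$$\delta(A,X)=|\mu-\mu_0|(A,X)+|\alpha-\alpha_0|(A,X)+\int|\mu-\mu_0|(a,X)\,\bar\nu(da).$$
Because $\alpha_0$ is bounded, the last term has $L^2(P)$ norm at most $C\mu_N$. It also bounds $|\iota(X,\mu)-\iota_0|$. The bounds on $h$ and $\mathcal K$ give
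$$\|\Gamma(W,\theta,\xi)\|\le C|\theta|_+(1+|Z|),$$
$$\|\Gamma(W,\theta,\xi)-\Gamma(W,\theta,\xi_0)\|\le C|\theta|_+(1+|Z|)\,\delta(A,X). \tag{5.10}$$

Both $\Gamma(W,\cdot,\xi_0)$ and the difference in (5.10) are linear operators applied to $(1,\theta)$, of rank at most $2J$. Their Hilbert–Schmidt norms therefore have second moments at most $C$ and $C(\mu_N^2+\alpha_N^2)$, respectively. Apply Chebyshev's inequality in the Hilbert space of Hilbert–Schmidt operators. The corresponding empirical processes, weighted by $v$, are $O_P(1)|\theta|_+$ and $o_P(1)|\theta|_+$, uniformly in $\theta$.

*Step 2. Bias of the score.* By the definition of $\alpha_0$,
$$E[g(W,\theta,\xi)\mid X]-R_\theta(f_0(X))=E\Big[\alpha_0\big(h(\mu)+h'(\mu)(\mu_0-\mu)-h(\mu_0)\big)+(\alpha-\alpha_0)h'(\mu)(\mu_0-\mu)\ \Big|\ X\Big].$$
The $L^1(P)$ norm of this expression is at most $C|\theta|_+(\mu_N^2+\mu_N\alpha_N)=o(N^{-1/2})|\theta|_+$.

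*Step 3. Bias from the instrument.* The remaining bias is
$$E\Big[R_\theta(f_0(X))\big(\mathcal K(\iota(X,\mu),\cdot)-\mathcal K(\iota_0,\cdot)\big)\Big].$$
By Cauchy–Schwarz and (5.6), $\sqrt N$ times its norm is at most
$$C\,N^{1/4}\mu_N\big(|\theta|_+\sqrt N\|\Psi(\theta)\|\big)^{1/2}\le o(1)\big(|\theta|_++\sqrt N\|\Psi(\theta)\|\big).$$
The three steps prove (5.8), and the triangle inequality gives (5.9). ∎

### 5.3 Estimation and Inference

**Proof of Theorem 2.** *Part (b).* By Lemma 2, the penalized criterion at $\theta_0$ is $O_P(1)$. Hence $\hat Q(\hat\theta)$ and $\|\hat\theta\|$ are $O_P(1)$. Then (5.9) and (5.7) give
$$|\hat b-b_0|\le C\|\Psi(\hat\theta)\|=O_P(N^{-1/2}). \tag{5.11}$$
This argument also applies with $v=e$.

Every $\theta$ that is admissible in the definition of $CR$ has $\|\theta\|\le\bar M$ and
$$\hat Q(\theta)\le Cz^2_{1-\tau/2}(1+\bar M)^2\,\mathbb E_N(1+Z^2)=O_P(1).$$
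By (5.9), $\|\Psi(\theta)\|=O_P(N^{-1/2})$ uniformly over such $\theta$. Now apply (5.7).

*Part (a).* Write $g_0=g(W,\theta_0,\xi_0)$, $\Gamma_0=g_0\mathcal K(\iota_0,\cdot)$ and $\sigma_N^2=E|g_0|^2=E\|\Gamma_0\|^2$. By Assumption 1, $\sigma_N^2$ is bounded away from zero and $E|g_0|^4\le C$. Lemma 2, (5.10) and Chebyshev's inequality give
$$\hat Q(\theta_0)=\|\mathbb G_N\Gamma_0\|^2+o_P(1),\qquad \mathbb E_N|\hat g(\theta_0)|^2=\sigma_N^2+o_P(1).$$

From any subsequence, extract a further one along which $(g_0,\iota_0)$ converges in law and $\sigma_N^2\to\sigma^2$. Finite-dimensional projections of $\mathbb G_N\Gamma_0$ then converge by Lyapunov's theorem. The set $\{\mathcal K(y,\cdot):|y|\le M\}$ is compact, so the second moment outside a large finite-dimensional subspace is uniformly small. Thus $\mathbb G_N\Gamma_0$ converges in law to a centered Gaussian element $\mathbb G$ of $\mathbb H$ with $E\|\mathbb G\|^2=\sigma^2$.

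Székely and Bakirov (2003) prove that a nonnegative quadratic form $Q$ in centered Gaussian variables with $EQ=1$ satisfies $P(Q\ge z^2_{1-\tau/2})\le\tau$ for $0<\tau\le0.215$. Take $Q=\|\mathbb G\|^2/\sigma^2$. By the portmanteau theorem, $\theta_0$ violates (2.2) with limiting probability at most $\tau$. ∎

**Proof of Theorem 3.** Define the bounded linear operator $\dot\Psi\zeta=\Psi(\theta_0+\zeta)$. Let $w_0$ be the projection of $w^*$ onto the closure of its range. Then (5.7) holds with $w_0$ in place of $w^*$. Varying $b$ alone shows that the first coordinate of $w_0(\iota_0)$ has mean one. Since the $\nu_j$ are linearly independent, $w_0(\iota_0)^\top\alpha_0$ is not almost surely zero. Hence $0<E\varphi^2<\infty$.

*Step 1. First-order condition.* Let $v=1$ or $v=e$, and write $\hat\theta=(\hat u,\hat b)$ for the corresponding minimizer. Put $V_N=\sqrt N\hat\Psi(\hat\theta)=O_P(1)$. For each fixed $\zeta\in\Theta$,
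$$\big\langle V_N,\ \hat\Psi(\theta_0+\zeta)-\hat\Psi(\theta_0)\big\rangle=-\lambda N^{-1/2}\langle\hat\theta,\zeta\rangle .$$
By Lemma 2, the second argument on the left converges in probability to $\dot\Psi\zeta$. Hence $\langle V_N,\dot\Psi\zeta\rangle\to_P0$. Approximating $w_0$ from the range of $\dot\Psi$ gives $\langle V_N,w_0\rangle\to_P0$. Pair the expansion (5.8) with $w_0$, and use (5.7) and (5.11), to obtain
$$\sqrt N(\hat b-b_0)=\mathbb G_N[v\varphi]+\big\langle\mathbb G_N[v\Lambda],\ \hat\theta-\theta_0\big\rangle+o_P(1). \tag{5.12}$$
Here $\Lambda=\Lambda(W)\in\Theta$ is defined by
$$\langle\Lambda,\zeta\rangle=w_0(\iota_0)^\top\big[g(W,\theta_0+\zeta,\xi_0)-g(W,\theta_0,\xi_0)\big],$$
and $E\|\Lambda\|^2<\infty$.

*Step 2. The null space.* Let $\dot\Psi\zeta=0$ with $\zeta=(u,b)$. Then $b=0$ by (5.7). By (5.6) and continuity, $K=u\circ m$ satisfies
$$\int K(t+\ell(a))\,\nu(da)=0\qquad\text{for } t\in\mathcal T .$$

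In Example 1, $K$ is 1-periodic and $\mathcal T$ contains a period. Taking Fourier coefficients and using Assumption 4 shows that $K$ is constant.

In Example 2, $K(t+1)=K(t)=K(t+\beta_0)$ for $t$ in the interval $\mathcal T$. So $K$ agrees on $\mathcal T\cup(\mathcal T+1)$ with a continuous 1-periodic function. That function also has period $\beta_0$, because $\mathcal T\cap(\mathcal T-\beta_0)$ is longer than one. It is therefore constant, and then $K$ is constant on $\mathcal T+\beta_0$ as well.

In both examples,
$$\zeta=(u,b)\in\ker\dot\Psi\ \Longrightarrow\ \alpha_0\,u'(\mu_0)=0\ \text{ and }\ \langle\Lambda,\zeta\rangle=0\quad\text{a.s.} \tag{5.13}$$

*Step 3. Conclusion.* By (5.13) and separability, $\Lambda$ takes values in $(\ker\dot\Psi)^\perp$. The sequence $\mathbb G_N[v\Lambda]$ is tight in that space. The sequence $\hat\theta-\theta_0$ is $O_P(1)$, and for every $w\in\mathbb H$,
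$$\langle\hat\theta-\theta_0,\dot\Psi^*w\rangle=\langle\Psi(\hat\theta),w\rangle\to_P0 .$$
The range of the adjoint $\dot\Psi^*$ is dense in $(\ker\dot\Psi)^\perp$. Hence $\langle\cdot\,,\hat\theta-\theta_0\rangle\to_P0$ uniformly on compact subsets of that space, and the middle term of (5.12) is $o_P(1)$.

The case $v=1$ gives the first expansion. Subtracting it from the case $v=e$ gives the second. The ordinary and multiplier central limit theorems finish the proof. ∎

**Proof of Corollary 1.** *Part (a).* Suppose $\Psi(\theta)=0$ and $h$ is nondecreasing. By (5.6) and periodicity, $H=h\circ m$ satisfies $H(s+\beta_0)=H(s)+b$ on $\mathcal S$. Along a walk for $\beta_0$, this gives $H(s_j)\ge H(s_{j-1})+b$. Along a walk for $-\beta_0$, it gives $H(s_j)\ge H(s_{j-1})-b$. Since $H(t)-t$ is bounded, $b\in[\beta_L,\beta_U]$.

The set of $\theta$ with $\|\theta\|\le\bar M$, $h$ nondecreasing and $\operatorname{dist}(b,[\beta_L,\beta_U])\ge\epsilon$ is weakly compact. The function $\|\Psi\|$ is weakly lower semicontinuous and positive on this set, so it is bounded away from zero there. The proof of Theorem 2 showed, without Assumption 3, that $\|\Psi(\theta)\|=O_P(N^{-1/2})$ uniformly over admissible $\theta$. The claim follows.

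*Part (b).* Write $t_i=f_0(X_i)$ and $\hat\mu(d,X_i)=m(t_i+d\beta_0+\delta_{id})$. Since $m^{-1}$ is uniformly continuous, $\max_{i,d}|\delta_{id}|\to_P0$. The weight of $i\to j$ is the least integer $k$ such that
$$t_j+k>t_i+\beta_0+\delta_{i1}-\delta_{j0}.$$
When $\max|\delta_{id}|\le\epsilon$, every cycle therefore unrolls into a repeatable walk for $\beta_0-2\epsilon$. So $\hat\beta_U\ge\rho(\beta_0-2\epsilon)$. For small $\epsilon$ the right side equals $\beta_U$ by Theorem 4(b), because $\{j\beta_0\}\notin\{0,L\}$ for $1\le j\le q_U$.

Conversely, the finitely many inequalities in the walk (5.4) are strict. With probability tending to one, each of its points has a sample index nearby, modulo one. These observations form a cycle of mean weight at most $\beta_U$. The argument for $\hat\beta_L$ is the same. ∎

**Proof of Theorem 5.** *Step 1. Irrational $\beta_0$.* Take a local alternative with score $s$ and regression functions $\mu^{(N)}$. Let $\theta_N=(u_N,\beta_N)$ be the corresponding true parameters, which are bounded in $\Theta$. Cauchy–Schwarz and the moment bound on $Z$ give $\|\mu^{(N)}-\mu_0\|_{P,2}=O(N^{-1/2})$. Since $\int h_N(\mu^{(N)})\,d\nu=r(\beta_N)$,
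$$R_{\theta_N}(f_0(X))=\int\big[h_N(\mu_0)-h_N(\mu^{(N)})\big]\,d\nu .$$
Thus $\Psi(\theta_N)\to0$, and every weak limit point of $\theta_N-\theta_0$ lies in $\ker\dot\Psi$. By (5.13) and bounded convergence, $\alpha_0\,(h_N'-h_0')(\mu_0)\to0$ in $L^2(P)$. Now (5.7) and a Taylor expansion yield
$$\beta_N-\beta_0=E\Big[w_0(\iota_0)^\top\alpha_0\big(h_N(\mu^{(N)})-h_N(\mu_0)\big)\Big]=E_{P_N}\varphi+o(N^{-1/2}).$$
Because $E_{P_N}\varphi^2$ is bounded, $\sqrt N E_{P_N}\varphi\to E[\varphi s]$. By Theorem 3 and Le Cam's third lemma, $\sqrt N(\hat b-\beta_0)$ converges under $P_N$ to $N(E[\varphi s],E\varphi^2)$. Hence $\hat b$ is regular.

*Step 2. Alternatives at a rational $\beta_0$.* Let $q\ge1$ be an integer with $q\beta_0\in\mathbb Z$. For $|\gamma|<1$, define
$$\psi_\gamma(t)=1+\gamma\cos(2\pi qt),\qquad \eta_\gamma=\Big(\int_0^1\frac{dt}{\psi_\gamma(t)}\Big)^{-1}=\sqrt{1-\gamma^2},\qquad H(t)=\eta_\gamma\int_0^t\frac{ds}{\psi_\gamma(s)} .$$
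The map $H$ is a smooth increasing bijection with $H(t+1/q)=H(t)+1/q$. It therefore commutes with shifts by $\beta_0$ and by the cutpoints.

Consider the structure with coefficient $\beta_N=\beta_0+\eta_\gamma/\sqrt N$, index $H(f_0(X))$ and error $-H(-U)$. Its link is $m\circ H^{-1}$. For large $N$ it obeys Assumptions 1 and 3 with constants that do not depend on $N$. Its outcome is at least $c$ if and only if $Y+D\,\delta_N(X)\ge c$, where
$$\delta_N(X)=H^{-1}\big(H(f_0(X))+\eta_\gamma/\sqrt N\big)-f_0(X)=N^{-1/2}\psi_\gamma(f_0(X))+O(1/N)$$
uniformly in $X$.

Let $\dot s(U)$ be the location score of $U$. Since the Fisher information is finite, the laws of $(Y+D\delta_N(X),D,X)$ are differentiable in quadratic mean. Their score is $(1,\gamma)S^*$, where
$$S^*=D\,\dot s(U)\,\big(1,\ \cos(2\pi qf_0(X))\big)^\top .$$
Quadratic mean differentiability is preserved under measurable maps (Le Cam and Yang, 1988). So these structures form a local alternative to $P$.

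*Step 3. Contradiction.* Suppose $T_N$ is regular, and regard it as a function of the latent data and any auxiliary randomization. Under $P$, along a subsequence, $(\sqrt N(T_N-\beta_0),\ \mathbb G_NS^*)$ converges in law to some $(T,V)$, with $V\sim N(0,\Sigma)$. Local asymptotic normality, Le Cam's third lemma and regularity give, for all real $x$ and all $|\gamma|<1$,
$$E\exp\Big(ixT+(1,\gamma)V-\tfrac12(1,\gamma)\Sigma(1,\gamma)^\top\Big)=e^{ix\sqrt{1-\gamma^2}}\;Ee^{ixT}.$$
Choose $x\ne0$ with $Ee^{ixT}\ne0$. The left side is analytic in $\gamma$ on the whole real line. The derivative of the right side is unbounded as $\gamma\uparrow1$, which is a contradiction.

Both sides are analytic on $(-1,1)$. So the contradiction persists if regularity is required only for $\gamma$ near zero, that is, for structures arbitrarily close to the true one. ∎
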